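# The Minimax Regret of Linear Bandits with $K$ Arms Is $(1+o(1))\sqrt{2dT\ln(K/d)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of linear bandits with $K$ fixed arms in $\mathbb R^d$, horizon $T$ and rewards in $[-1,1]$. In both the stochastic and the adversarial model it equals $(1+o(1))\sqrt{2dT\ln(K/d)}$ whenever $K/d\to\infty$, $\ln K=o(d)$ and $d\ln(K/d)=o(T)$. Up to absolute constants it equals $\min\{T,\sqrt{dT\ln(2K/d)}\}$ for all $2\le d\le K\le e^d$ and all $T$. To our knowledge, even the order was previously known only when $K$ is proportional to $d$ or exponential in $d$. The upper bound is attained by an explicit algorithm, Hybrid Weights with Control Variates (HW-CV). Its reward estimates carry a mean-zero correction that makes the cost of forced exploration negligible. The lower bound holds for almost every set of $K$ sign vectors. Its proof compares the true environment with one whose rewards are generated by online gradient descent.

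## 1 Introduction

In a bandit problem, an agent repeatedly selects an arm and sees the reward of that arm only. Its regret is the reward it loses relative to the best fixed arm. When all rewards are revealed, the minimax regret with $K$ arms and rewards in $[-1,1]$ is asymptotic to $\sqrt{2T\ln K}$ [4]. Under bandit feedback with unrelated arms, it has order $\sqrt{KT}$ [1, 2].

Linear bandits avoid the polynomial dependence on $K$. Each arm has a known feature vector in $\mathbb R^d$, and expected rewards are linear in the features. The standard guarantee is $O(\sqrt{dT\ln K})$ [3], which Ito [11] improved to $O(\sqrt{dT\ln(2K/d)})$. The known lower bounds match this rate for $K=O(d)$ and for $K=2^{\Theta(d)}$. For $K=d^2$ or $K=d^{10}$, they give only $\Omega(\sqrt{dT})$. They therefore leave open whether polynomially many arms cost more than $d$ arms by an unbounded factor.

We close this gap and identify the leading constant.

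**Main contributions.**

(i) We give an algorithm, HW-CV, with regret at most $(1+o(1))\sqrt{2dT\ln(K/d)}$. It uses exponential weights for unlikely arms and faster-growing weights for likely ones. A control variate allows it to explore with a G-optimal design at a much lower rate than usual.

(ii) We prove a matching lower bound for almost every choice of $K$ vectors in $\{-1,1\}^d$. The hard environments are i.i.d., and they apply to both the stochastic and the noiseless adversarial model.

(iii) Both bounds are non-asymptotic. Together they give the order of the minimax regret for all $2\le d\le K\le e^d$ and all $T$. They also show that the two models have the same leading constant when $K/d$ is large, $K$ is subexponential in $d$, and the regret is sublinear.

**Related work.** Dani et al. [8] introduced least-squares reward estimates for exponential weights and proved an $\Omega(d\sqrt T)$ lower bound with exponentially many arms. Bubeck et al. [3] obtained $O(\sqrt{dT\ln K})$ with an optimized exploration distribution; see also [16, Chapter 27]. Products of $n$ multi-armed bandits give the lower bound $\Omega(\sqrt{ndT})$ with $K=(d/n)^n$ arms [7, 12]. For $n\ge 2$, this is below the upper bound by a factor of order $\sqrt{\ln(d/n)}$. For stochastic bandits on arbitrary compact sets the rate is $d\sqrt T$, and Gopalan [10] attains it efficiently.

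Logarithms of ratios also occur for bandits with expert advice [6, 11, 13] and with feedback graphs [9]. The lower bounds for expert advice use advice that changes between rounds. Similarly, the lower bounds for contextual linear bandits in [11, 17] use varying arm sets. These constructions do not give a single fixed set of polynomially many arms. The related problem of identifying an $\varepsilon$-best arm is studied by Maiti et al. [18].

## 2 Problem setup and preliminaries

**Linear bandits with finitely many arms.** The agent knows $T$ and vectors $x_1,\dots,x_K\in\mathbb R^d$, which need not be distinct. Throughout, $2\le d\le K$ and
$$L=\ln(K/d).$$
In round $t$, the environment selects $\theta_t\in\mathbb R^d$ with $\max_i|\langle x_i,\theta_t\rangle|\le1$, possibly using the past. Without seeing $\theta_t$, the agent selects $A_t\in[K]$. It then observes a reward $Y_t\in[-1,1]$ whose conditional mean is $\langle x_{A_t},\theta_t\rangle$. The regret is
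$$R_T=\max_{i\in[K]}\mathbb E\sum_{t=1}^T\langle x_i-x_{A_t},\theta_t\rangle .$$

**Minimax regret.** We consider two special cases of this protocol.

- In the *stochastic* model, $\theta_t=\theta$ for all $t$, and each arm has a fixed reward distribution.
- In the *adversarial* model, $\theta_1,\dots,\theta_T$ is any sequence fixed in advance, and $Y_t=\langle x_{A_t},\theta_t\rangle$.

For either model, let
$$R^*(K,d,T)=\sup_{x_1,\dots,x_K}\ \inf_{\text{algorithms}}\ \sup_{\text{environments}}R_T .$$
Since arms may be repeated, $R^*$ is nondecreasing in $K$. Our upper bound holds for the general protocol, and our lower bound holds for each special case.

**G-optimal design.** For a distribution $q$ on $[K]$, write $V(q)=\sum_iq(i)x_ix_i^\top$. All inverses are taken on the span of the arms.

**Theorem 1** (Kiefer and Wolfowitz [14]). *There is a distribution $\pi$ on $[K]$ such that $V(\pi)$ is invertible on the span of the arms and $x_i^\top V(\pi)^{-1}x_i\le d$ for every $i$.*

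**The weight function.** For $y<3$, define
$$\psi(y)=\begin{cases}e^y,&y\le0,\\[2pt] \frac32(1-y/3)^{-2}-\frac12,&0\le y<3,\end{cases}\qquad\qquad k(y)=\frac1{3-\max\{y,0\}}. \tag{1}$$
The function $\psi$ is continuously differentiable and increases from $0$ to $\infty$. Its first branch gives exponential weights. Its second branch has the inverse-square form associated with the $\frac12$-Tsallis entropy [1].

## 3 Algorithm

HW-CV takes a parameter $a\in(0,d]$ and sets
$$H=\ln\frac Ka+4,\qquad D=d+\frac a4,\qquad \delta=\Big(\frac HT\Big)^{1/6},\qquad \eta=\sqrt{\frac{2H}{DT}},\qquad \gamma=\delta^4. \tag{2}$$

---

**Algorithm 1** Hybrid Weights with Control Variates (HW-CV)

**Input:** arms $x_1,\dots,x_K$, parameter $a\in(0,d]$, horizon $T\ge64H$.

Compute a design $\pi$ as in Theorem 1, and set $s_0(i)=0$ for all $i$. For $t=1,\dots,T$:

1. Find the unique $\lambda_t>\max_is_{t-1}(i)-3$ with $\sum_i\psi(s_{t-1}(i)-\lambda_t)=a$.
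2. Set $y_t(i)=s_{t-1}(i)-\lambda_t$ and $p_t(i)=\psi(y_t(i))/a$.
3. Draw $A_t$ from $q_t=(1-\gamma)p_t+\gamma\pi$, and observe $Y_t$.
4. With $V_t=V(q_t)$, compute for each arm
$$c_t(i)=\eta\,x_i^\top V_t^{-1}x_{A_t},\qquad w_t(i)=\eta^2\,x_i^\top V_t^{-1}x_i .$$
5. Set $s_t(i)=s_{t-1}(i)+h_t(i)$, where
$$h_t(i)=c_t(i)Y_t-\frac{k(y_t(i))}2\big(c_t(i)^2-w_t(i)\big). \tag{3}$$

---

Steps 1 and 2 use the implicit normalization of Audibert and Bubeck [1]. An arm follows exponential weights until its probability reaches $1/a$. Its normalized score can then rise by at most $3$ more. The range of scores that the best arm must cross is thus $\ln(K/a)+O(1)$ instead of $\ln K$.

Faster growth makes the weights more sensitive to estimation noise. However, at most $a$ arms lie on the second branch at any time, and their extra variance only increases $d$ to $d+a/4$. The underlying fact is that $n$ arms account for at most $\min\{n,d\}$ dimensions. Yang and Tan [22] use this fact for G-optimal designs in fixed-budget identification. We use it in the form of a bound on leverage scores.

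The term $c_t(i)Y_t$ in (3) is $\eta$ times the usual least-squares estimate. The remaining term has conditional mean zero and does not involve the reward. It lowers the score in the rounds where the usual estimate could be very large.

**Remark 1.** The standard analysis requires $|c_t(i)|\le1$ and enforces it by taking $\gamma=\eta d$. Exploration then contributes to the leading term of the regret. With the correction in (3), it is enough for $k(y_t(i))^2w_t(i)$ to be small, which requires only $\gamma\gg\eta^2d$. Quadratic corrections are familiar from the Prod algorithm [5], and shifted estimates are used in [23] to improve the constant for multi-armed bandits. Here the correction is centered exactly, so the estimate remains unbiased.

**Remark 2.** Once $\pi$ has been computed, a round takes $O(Kd^2)$ arithmetic operations and the solution of one monotone scalar equation.

## 4 Main results

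### 4.1 Upper bound

The following guarantee is proved in Appendix A.

**Theorem 2.** *Let $a\in(0,d]$ and $T\ge64H$. For every set of arms and every environment, HW-CV satisfies*
$$R_T\le\Big(1+2\big(H/T\big)^{1/6}\Big)\sqrt{2\Big(d+\frac a4\Big)\Big(\ln\frac Ka+4\Big)T}.$$

For $a=d/(1+L)$, we have $DH=d\,(L+\ln(1+L)+O(1))$. The bound is therefore $(1+o(1))\sqrt{2dTL}$ whenever $L\to\infty$ and $L=o(T)$.

### 4.2 Comparisons to other algorithms

All bounds below are stated for rewards in $[-1,1]$.

**Comparison to Exp2 with John's exploration [3].** Its bound is $2\sqrt{3dT\ln K}$. Theorem 2 reduces the leading constant by a factor of $\sqrt6$ and replaces $\ln K$ by $\ln(K/d)$.

**Comparison to Tsallis regularization [11].** For contextual linear bandits with $S$ contexts, Ito proves a bound of order $\sqrt{dT\log(K\min\{1,S/d\})}$, with the logarithm bounded below by a constant. Taking $S=1$ gives the order of Theorem 2. What is new in our upper bound is its leading constant.

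**Comparison to information-ratio methods [15, 20].** Russo and Van Roy bound the Bayesian regret of Thompson sampling by $\sqrt{2dT\ln K}$. Minimax duality and exploration by optimization convert such bounds into worst-case guarantees. The constant $\sqrt2$ was thus available in front of $\sqrt{dT\ln K}$. For $K=d^{\alpha}$ with fixed $\alpha>1$, that bound exceeds the minimax value by the factor $\sqrt{\alpha/(\alpha-1)}$.

### 4.3 Lower bound

The next theorem is proved in Appendix B. We have not optimized its numerical constants.

**Theorem 3.** *Suppose that $L\ge12^3$, and draw $x_1,\dots,x_K$ independently and uniformly from $\{-1,1\}^d$. With probability at least $1-2e^{-d}-1/K$, the following holds in both the stochastic and the adversarial model. For every $T$, every $\omega\in[L^{-1/3},1/12]$ and every algorithm, which may depend on the arms, some environment has*
$$R_T\ge\Big(1-7\omega-\sqrt{6\ln K/d}\Big)\min\Big\{\omega T,\ \sqrt{2(1-11\omega)\,dTL}\Big\}.$$

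In the hard environment, a hidden arm $i$ has mean $\Delta$, and arm $j$ has mean $\Delta\langle x_j,x_i\rangle/d$. A typical pull yields about $\Delta^2/(2d)$ nats of information about $i$. The difficulty is that some pairs of arms have squared correlation of order $(\ln K)/d$, and an adaptive agent can look for them. Bounding each pull by this worst case would cancel the logarithm that we want to prove.

To handle adaptivity, we use a reference environment whose parameter follows online gradient descent on the observed rewards. If evidence for $i$ accumulates faster than the typical rate, then $x_i$ must lie in a halfspace determined by the current iterate. Every such halfspace contains fewer than $d$ arms. A change of measure then shows that this is unlikely for most $i$.

Combining the two bounds gives our main conclusion, proved in Appendix C.

**Theorem 4.** *The following statements hold in both the stochastic and the adversarial model.*

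*(i) Along any sequence of parameters with $K/d\to\infty$, $\ln K=o(d)$ and $d\ln(K/d)=o(T)$,*
$$R^*(K,d,T)=(1+o(1))\sqrt{2dT\ln(K/d)}.$$

*(ii) Uniformly over $2\le d\le K\le e^d$ and $T\ge1$,*
$$R^*(K,d,T)=\Theta\Big(\min\big\{T,\sqrt{dT\ln(2K/d)}\big\}\Big).$$

By part (ii), the condition on $T$ in part (i) is exactly the condition for the minimax regret to be $o(T)$. Table 1 compares the result with the earlier lower bounds.

*Table 1: Lower bounds and minimax values as $d\to\infty$, with $T\gg d\ln(K/d)$.*

| Number of arms | Earlier lower bound [2, 7, 12] | Minimax regret, up to $1+o(1)$ |
|---|---|---|
| $d\ln d$ | $\Omega(\sqrt{dT})$ | $\sqrt{2dT\ln\ln d}$ |
| $d^\alpha$, $\alpha>1$ fixed | $\Omega(\sqrt{dT})$ | $\sqrt{2(\alpha-1)dT\ln d}$ |
| $\exp(d^\beta)$, $0<\beta<1$ fixed | $\Omega(\sqrt{d^{1+\beta}T/\ln d})$ | $\sqrt{2d^{1+\beta}T}$ |

**Remark 3.** The rewards in Theorem 3 take values in $\{-1,1\}$, so the noise is $1$-subgaussian. The lower bound therefore also applies to the usual subgaussian model. Replacing each $x$ by $(1,(x+\mathbf 1)/2)$ gives the same bound for arms in $\{0,1\}^{d+1}$.

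## 5 Conclusions and future work

For a fixed set of at most exponentially many arms, the number of arms enters the minimax regret of linear bandits through $\ln(K/d)$. In the range of Theorem 4(i), the leading constant is $\sqrt2$ for both stochastic and adversarial rewards, and almost every set of sign vectors is asymptotically a worst case.

We do not determine the constant when $K/d$ stays bounded, which includes ordinary multi-armed bandits, or when $\ln K$ is proportional to $d$. Our upper bound concerns expected regret with bounded rewards. Attaining the same constant with high probability, or under Gaussian noise, would need a further argument.

## A Proof of Theorem 2

The proof uses four lemmas. Let $\Psi(y)=\int_{-\infty}^y\psi(u)\,du$, and write
$$B_y(h)=\Psi(y+h)-\Psi(y)-\psi(y)h .$$
Lemma 1 collects the properties of the weight function.

**Lemma 1.** *Let $y<3$ and $k=k(y)$. If $kh<1$, then $y+h<3$ and*
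$$B_y(h)\le\frac{\psi'(y)}2\cdot\frac{h^2}{1-kh}. \tag{4}$$
*Moreover,*
$$\psi'(y)\le\psi(y)\Big(1+\frac{\psi(y)}4\Big),\qquad k^2\le\frac{\max\{1,\psi(y)\}}9. \tag{5}$$

*Proof.* Define $\sigma(y)=e^{-y/3}$ for $y\le0$ and $\sigma(y)=1-y/3$ for $y\ge0$. This function is convex and differentiable on $\mathbb R$, and it is positive exactly on $(-\infty,3)$. On that interval, $\psi'=\sigma^{-3}$ and $k(y)=-\sigma'(y)/\sigma(y)$.

By convexity, $\sigma(y+u)\ge\sigma(y)(1-ku)$ for all $u$. Whenever $ku<1$, it follows that $y+u<3$ and
$$B_y''(u)=\psi'(y+u)\le\psi'(y)(1-ku)^{-3}.$$
The function $u^2/(2(1-ku))$ has second derivative $(1-ku)^{-3}$. Both it and $B_y$ vanish at $0$, as do their first derivatives. Integrating twice from $0$ to $h$ gives (4), for either sign of $h$.

For $y\le0$, we have $\psi'=\psi$ and $k=1/3$, so (5) holds. For $y\ge0$, we have $\psi\ge1$ and $\sigma^{-2}=(2\psi+1)/3\le\psi$. Hence $k^2=\sigma^{-2}/9\le\psi/9$ and $\psi'\le\psi^{3/2}\le\psi(1+\psi/4)$. ∎

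Lemma 2 shows that the control variate offsets the denominator in (4), however large $c$ may be.

**Lemma 2.** *Let $c$ and $Y$ be random variables with $|Y|\le1$ and $\mathbb E c^2=w$. Let $k>0$ and $\kappa\in[0,1)$ satisfy $k^2w\le\kappa^2$. Then $h=cY-\frac k2(c^2-w)$ satisfies $kh<1$ always, and*
$$\mathbb E\,\frac{h^2}{1-kh}\le\frac{1+\kappa}{1-\kappa}\,w .$$

*Proof.* Put $h_0=cY-kc^2/2$, so that $h=h_0+kw/2$. First,
$$1-kh_0\ge1-|kc|+\frac{(kc)^2}2\ge\frac12 .$$
Second, completing the square gives
$$h_0^2+kc^2h_0=c^2Y^2-\frac{k^2c^4}4\le c^2,$$
that is, $h_0^2\le c^2(1-kh_0)$. These two inequalities imply
$$1-kh\ge1-kh_0-\frac{\kappa^2}2\ge(1-\kappa^2)(1-kh_0)>0$$
and
$$\frac{|h|}{\sqrt{1-kh_0}}\le|c|+\frac{kw}{\sqrt2}\le|c|+\kappa\sqrt w .$$
By Minkowski's inequality, $\mathbb E(|c|+\kappa\sqrt w)^2\le(1+\kappa)^2w$. Dividing by $1-\kappa^2$ completes the proof. ∎

Write $\mathbb E_t$ for expectation conditional on the past and on $\theta_t$. The assumption $T\ge64H$ means that $\delta\le1/2$. Lemma 3 controls a single round.

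**Lemma 3.** *In every round and for every $i$, we have $y_t(i)+h_t(i)<3$ and $\mathbb E_th_t(i)=\eta\langle x_i,\theta_t\rangle$. Furthermore,*
$$\mathbb E_t\,\frac1a\sum_iB_{y_t(i)}(h_t(i))\le(1+2\delta)\frac{\eta^2D}2 .$$

*Proof.* We drop the subscript $t$ from the variables. Since $\mathbb E_t[x_Ax_A^\top]=V$ and $\mathbb E_t[x_AY]=V\theta$, we have $\mathbb E_tc(i)^2=w(i)$ and $\mathbb E_t[c(i)Y]=\eta\langle x_i,\theta\rangle$. This gives the mean of $h(i)$.

Let $v_i=x_i^\top V^{-1}x_i$ and $l_i=(1-\gamma)p(i)v_i$. From $V\succeq\gamma V(\pi)$, Theorem 1 and $V\succeq(1-\gamma)V(p)$, we obtain
$$v_i\le\frac d\gamma,\qquad l_i\le1,\qquad\sum_il_i\le d. \tag{6}$$
Recall that $\psi(y(i))=ap(i)$. By (5) and (6),
$$k(y(i))^2w(i)\le\frac{\eta^2}9\max\{v_i,\,ap(i)v_i\}\le\frac{\eta^2}9\max\Big\{\frac d\gamma,\frac a{1-\gamma}\Big\}=\frac{\eta^2d}{9\gamma}\le\frac{2\delta^2}9 .$$
The equality uses $a\le d$ and $\gamma\le1/2$. The last step uses $\eta^2d\le2\delta^6$.

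Lemma 2 therefore applies with $\kappa=\delta/2$. Together with Lemma 1, it gives $y(i)+h(i)<3$ and
$$
\begin{aligned}
\mathbb E_t\,\frac1a\sum_iB_{y(i)}(h(i))
&\le\frac{1+\kappa}{2(1-\kappa)}\sum_ip(i)\Big(1+\frac{ap(i)}4\Big)w(i)\\
&=\frac{(1+\kappa)\,\eta^2}{2(1-\kappa)(1-\gamma)}\Big(\sum_il_i+\frac a4\sum_il_i\,p(i)\Big)\\
&\le\frac{1+\kappa}{(1-\kappa)(1-\gamma)}\cdot\frac{\eta^2D}2 ,
\end{aligned}
$$
where the last line follows from (6). Finally, for $\delta\le1/2$,
$$\frac{1+\delta/2}{(1-\delta/2)(1-\delta^4)}\le\Big(1+\frac{4\delta}3\Big)\Big(1+\frac{2\delta}{15}\Big)\le1+2\delta .\qquad∎$$

Lemma 4 is a pathwise potential bound.

**Lemma 4.** *For every $j\in[K]$,*
$$\sum_{t=1}^T\Big(h_t(j)-\sum_ip_t(i)h_t(i)\Big)\le H+\sum_{t=1}^T\frac1a\sum_iB_{y_t(i)}(h_t(i)).$$

*Proof.* For $s\in\mathbb R^K$, define
$$U(s)=\inf_{\lambda>\max_is(i)-3}\Big\{\lambda+\frac1a\sum_i\Psi(s(i)-\lambda)\Big\}.$$
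The objective is convex in $\lambda$. For $s=s_{t-1}$, its derivative vanishes at $\lambda_t$, so $\lambda_t$ attains the infimum. By Lemma 3, $\lambda_t$ is also feasible for $s_t$. Therefore
$$U(s_t)-U(s_{t-1})\le\sum_ip_t(i)h_t(i)+\frac1a\sum_iB_{y_t(i)}(h_t(i)).$$
Since $a\le K$, we have $\lambda_1=\ln(K/a)$ and $U(s_0)=\ln(K/a)+1$. Since $\Psi\ge0$, we have $U(s_T)\ge s_T(j)-3$. Summing over $t$ proves the claim. ∎

*Proof of Theorem 2.* Take expectations in Lemma 4, apply Lemma 3, and divide by $\eta$. For every $j$, this gives
$$\mathbb E\sum_{t=1}^T\Big(\langle x_j,\theta_t\rangle-\sum_ip_t(i)\langle x_i,\theta_t\rangle\Big)\le\frac H\eta+(1+2\delta)\frac{\eta DT}2=(1+\delta)\sqrt{2DHT}.$$
Sampling from $q_t$ instead of $p_t$ loses at most $2\gamma$ per round. Since $D\ge2$,
$$2\gamma T=2\delta\sqrt{HT}\le\delta\sqrt{2DHT}.$$
Adding the two terms proves the theorem. ∎

## B Proof of Theorem 3

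Throughout this appendix, $L\ge12^3$. Put
$$\Lambda=L+L^{2/3},\qquad\zeta=\sqrt{6\ln K/d}.$$
For $m\in\mathbb R^d$, let
$$J(m)=\Big\{i\in[K]:\ \langle m,x_i\rangle-\tfrac12\|m\|^2\ge\Lambda\Big\}.$$
Lemma 5 gives the three properties of the arms that we need.

**Lemma 5.** *With probability at least $1-2e^{-d}-1/K$, the following all hold.*

*(a) $|J(m)|<d$ for every $m\in\mathbb R^d$.*

*(b) $\sum_{i\in J}\langle u,x_i\rangle^2\le16dL$ for every unit vector $u$ and every $J\subseteq[K]$ with $|J|\le d$.*

*(c) $|\langle x_i,x_j\rangle|\le\zeta d$ for all $i\ne j$.*

*Proof.* There are at most $(eK/d)^d=e^{d(L+1)}$ subsets of $[K]$ of size $d$.

(a) Fix such a subset, and let $\bar x$ be the average of its vectors. The coordinates of $\sqrt d\,\bar x$ are independent and $1$-subgaussian. Hence $\mathbb E\exp(\beta d\|\bar x\|^2/2)\le(1-\beta)^{-d/2}$ for $0\le\beta<1$. Taking $\beta=1-1/(2\Lambda)$ gives
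$$\Pr\big[\|\bar x\|^2\ge2\Lambda\big]\le\exp\Big(-d\big(\Lambda-\tfrac12-\tfrac12\ln(2\Lambda)\big)\Big)\le e^{-d(L+2)}.$$
The last step uses $L^{2/3}\ge\frac52+\frac12\ln(4L)$. Thus, except with probability $e^{-d}$, every subset of size $d$ has $\|\bar x\|^2<2\Lambda$. If some $J(m)$ contained such a subset, averaging would give the contradiction
$$\Lambda\le\langle m,\bar x\rangle-\tfrac12\|m\|^2\le\tfrac12\|\bar x\|^2<\Lambda .$$

(b) It suffices to treat $|J|=d$. Let $X$ be the $d\times d$ matrix with rows $x_i$, $i\in J$. The unit sphere has a $\frac14$-net $N$ with $|N|\le9^d$, and $\|X\|_{\rm op}\le2\max_{u,v\in N}v^\top Xu$ [21, Sections 4.2 and 4.4]. By Hoeffding's inequality, each $v^\top Xu$ exceeds $2\sqrt{dL}$ with probability at most $e^{-2dL}$. The total failure probability is at most $81^de^{d(L+1)}e^{-2dL}\le e^{-d}$.

(c) By Hoeffding's inequality, each pair fails with probability at most $2K^{-3}$. There are fewer than $K^2/2$ pairs. ∎

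From now on, fix arms satisfying Lemma 5, an algorithm, a horizon $T$ and $\omega\in[L^{-1/3},1/12]$. Set
$$\Delta=\min\Big\{\omega,\ \sqrt{2(1-11\omega)dL/T}\Big\},\qquad\text{so that}\qquad\frac{T\Delta^2}{2d}\le(1-11\omega)L. \tag{7}$$

**The hard environments.** For $i\in[K]$, let $P_i$ be the law of the interaction when $Y_t\in\{-1,1\}$ has conditional mean
$$\mu_t^i=\frac\Delta d\langle x_{A_t},x_i\rangle .$$
This is a stochastic environment with $\theta=\Delta x_i/d$.

**The reference environment.** Let $\Pi$ be the Euclidean projection onto $[-1,1]^d$. Starting from $m_0=0$, define the following functions of the history:
$$\nu_t=\frac\Delta d\langle x_{A_t},m_{t-1}\rangle,\qquad m_t=\Pi\Big(m_{t-1}+\frac\Delta d(Y_t-\nu_t)\,x_{A_t}\Big).$$
They do not depend on $i$. Let $P_0$ be the law of the interaction when $Y_t\in\{-1,1\}$ has conditional mean $\nu_t$. The freedom to choose a reference law is standard in channel-coding converses [19].

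Since $|\mu_t^i|,|\nu_t|\le\Delta\le\omega$, the log-likelihood ratio
$$\ell_t^i=\sum_{n=1}^t\ln\frac{1+Y_n\mu_n^i}{1+Y_n\nu_n}$$
is well defined. The agent uses the same rule under all these laws. Therefore every nonnegative function $F$ of $(A_1,Y_1,\dots,A_{t-1},Y_{t-1},A_t)$ satisfies
$$\mathbb E_i\big[F\,\mathbf 1\{\ell_{t-1}^i\le(1-\omega)L\}\big]\le e^{(1-\omega)L}\,\mathbb E_0F=\frac Kd\,e^{-\omega L}\,\mathbb E_0F. \tag{8}$$

Let $r_t^i=\mu_t^i-\nu_t$, so that $|r_t^i|\le2\omega$. Define
$$Q_t^i=\sum_{n\le t}(r_n^i)^2,\qquad Z_t^i=\sum_{n\le t}r_n^i\,(Y_n-\mu_n^i),$$
$$W_t^i=\sum_{n\le t}\big(\operatorname{artanh}\mu_n^i-\operatorname{artanh}\nu_n\big)(Y_n-\mu_n^i).$$
Under $P_i$, both $Z^i$ and $W^i$ are martingales. The key point of Lemma 6 is that $Q_t^i$ has coefficient about $\frac12$ in (9) and coefficient $1$ in (10).

**Lemma 6.** *For every history, every $i$ and every $t\le T$,*
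$$\ell_t^i\le\frac{Q_t^i}{2(1-\omega^2)}+W_t^i, \tag{9}$$
$$\langle m_t,x_i\rangle-\tfrac12\|m_t\|^2\ge Q_t^i+Z_t^i-(1-9\omega)L. \tag{10}$$

*Proof.* For $Y\in\{-1,1\}$, we have $\ln(1+Y\mu)=\frac12\ln(1-\mu^2)+Y\operatorname{artanh}\mu$. Consequently,
$$\ell_t^i=W_t^i+\sum_{n\le t}\mathrm{kl}(\mu_n^i,\nu_n),$$
where $\mathrm{kl}(\mu,\nu)$ is the relative entropy between the laws on $\{-1,1\}$ with means $\mu$ and $\nu$. As a function of $\mu$, it vanishes together with its derivative at $\mu=\nu$, and its second derivative is $1/(1-\mu^2)$. Taylor's theorem gives (9).

For (10), we use the basic inequality of projected gradient descent [24]. Write
$$\Phi_t=\langle m_t,x_i\rangle-\tfrac12\|m_t\|^2=\tfrac12\big(d-\|x_i-m_t\|^2\big).$$
Projection does not increase the distance to $x_i\in[-1,1]^d$, and $\|x_{A_t}\|^2=d$. Hence
$$\Phi_t-\Phi_{t-1}\ge r_t^i\,(Y_t-\nu_t)-\frac{\Delta^2}{2d}(Y_t-\nu_t)^2 .$$
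Here $r_t^i(Y_t-\nu_t)=(r_t^i)^2+r_t^i(Y_t-\mu_t^i)$ and $|Y_t-\nu_t|\le1+\omega$. Sum over the rounds, and use $\Phi_0=0$, (7), and $(1+\omega)^2(1-11\omega)\le1-9\omega$. ∎

Let $\tau_i$ be the first $t\le T$ with $Q_t^i>(2-6\omega)L$, and set $\tau_i=T$ if there is none. Define the event
$$\mathcal G_i=\big\{|Z_t^i|\le\omega L\text{ and }|W_t^i|\le\omega L\text{ for all }t\le\tau_i\big\}.$$

**Lemma 7.** *We have $P_i(\mathcal G_i^c)\le5\omega$. On $\mathcal G_i$, the following hold for all $t\le T$.*

*(a) If $Q_t^i\le(2-6\omega)L$, then $\ell_t^i\le(1-\omega)L$.*

*(b) If $(2-7\omega)L\le Q_t^i\le(2-6\omega)L$, then $i\in J(m_t)$.*

*Proof.* We have $Q_{\tau_i}^i\le(2-6\omega)L+4\omega^2\le2L$. The conditional variance of $Y_t$ is at most $1$, and $\operatorname{artanh}$ is $(1-\omega^2)^{-1}$-Lipschitz on $[-\omega,\omega]$. Therefore
$$\mathbb E_i(Z_{\tau_i}^i)^2\le2L,\qquad\mathbb E_i(W_{\tau_i}^i)^2\le\frac{2L}{(1-\omega^2)^2}\le3L .$$
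Doob's maximal inequality gives $P_i(\mathcal G_i^c)\le5/(\omega^2L)\le5\omega$.

The hypotheses of (a) and (b) imply $t\le\tau_i$. For (a), inequality (9) gives
$$\ell_t^i\le\frac{1-3\omega}{1-\omega^2}L+\omega L\le(1-\omega)L .$$
For (b), the right side of (10) is at least
$$(2-7\omega)L-\omega L-(1-9\omega)L=(1+\omega)L\ge\Lambda .\qquad∎$$

Lemma 8 shows that, for most $i$, the process $Q^i$ does not cross the interval in Lemma 7(b).

**Lemma 8.** *We have*
$$\frac1K\sum_{i=1}^KP_i\big(\mathcal G_i\cap\{Q_T^i>(2-6\omega)L\}\big)\le\omega .$$

*Proof.* Define
$$C_i=\sum_{t=1}^T(r_t^i)^2\,\mathbf 1\{i\in J(m_{t-1})\}\,\mathbf 1\{\ell_{t-1}^i\le(1-\omega)L\}.$$

We first bound $C_i$ from below on the event in the statement. Let $t_0$ be the first time with $Q_{t_0}^i\ge(2-7\omega)L$. By Lemma 7, both indicators equal $1$ for $t_0<t\le\tau_i$. Each increment of $Q^i$ is at most $4\omega^2$, so
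$$C_i\ge Q_{\tau_i}^i-Q_{t_0}^i\ge\omega L-4\omega^2\ge\frac{\omega L}2. \tag{11}$$

We next bound its average expectation. Fix $t$, and write $m=m_{t-1}$ and $u=x_{A_t}/\sqrt d$. If $i\in J(m)$, then $m\ne0$ and $\|m\|\le2\langle\hat m,x_i\rangle$, where $\hat m=m/\|m\|$. For such $i$,
$$(r_t^i)^2=\frac{\Delta^2}d\langle u,x_i-m\rangle^2\le\frac{\Delta^2}d\big(2\langle u,x_i\rangle^2+8\langle\hat m,x_i\rangle^2\big).$$
Lemma 5(a) and (b) now give, for every history,
$$\sum_{i\in J(m_{t-1})}(r_t^i)^2\le160\Delta^2L .$$
Apply (8) with $F=(r_t^i)^2\mathbf 1\{i\in J(m_{t-1})\}$, and sum over $i$ and $t$. With (7), this yields
$$\frac1K\sum_i\mathbb E_iC_i\le\frac{e^{-\omega L}}d\cdot160\,T\Delta^2L\le320L^2e^{-\omega L}.$$

By (11) and Markov's inequality, the average probability in the statement is at most $640Le^{-\omega L}/\omega$. Since $\omega\ge L^{-1/3}$, this is at most
$$\omega\cdot640L^{5/3}e^{-L^{2/3}}\le\omega,$$
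where the last step uses $L^{2/3}\ge144$. ∎

*Proof of Theorem 3.* Fix $t\le T$. On $\mathcal G_i\cap\{Q_T^i\le(2-6\omega)L\}$, Lemma 7(a) gives $\ell_{t-1}^i\le(1-\omega)L$. Lemmas 7 and 8, together with (8), therefore imply
$$\frac1K\sum_iP_i(A_t=i)\le6\omega+\frac{e^{-\omega L}}d\sum_iP_0(A_t=i)\le7\omega .$$
Under $P_i$, arm $i$ has mean $\Delta$. By Lemma 5(c), every other arm has mean at most $\zeta\Delta$. Hence some $i$ satisfies
$$\mathbb E_i\sum_{t=1}^T(\Delta-\mu_t^i)\ge(1-7\omega-\zeta)\,\Delta T. \tag{12}$$
This proves the theorem in the stochastic model.

For the adversarial model, take the same $i$. Let $j_t$ be uniform on $[d]$, and let $\xi_t\in\{-1,1\}$ have mean $\Delta$, all independently. Set
$$\theta_t=\xi_t\,x_i(j_t)\,e_{j_t},$$
where $e_1,\dots,e_d$ is the standard basis and $x_i(j)$ is the $j$th coordinate of $x_i$. For every arm $x$, the reward $\langle x,\theta_t\rangle$ lies in $\{-1,1\}$ and has mean $\Delta\langle x,x_i\rangle/d$. The interaction thus has law $P_i$. Averaged over $\theta_1,\dots,\theta_T$, the regret against arm $i$ equals the left side of (12). Some fixed sequence has regret at least this large. ∎

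## C Proof of Theorem 4

*Part (i).* Theorem 2 with $a=d/(1+L)$ gives the upper bound. For the lower bound, apply Theorem 3 with
$$\omega=\max\big\{L^{-1/3},\ \sqrt{2dL/T}\big\}.$$
Both $\omega$ and $\sqrt{6\ln K/d}$ tend to zero, and the minimum in Theorem 3 is attained by its second term.

*Part (ii), upper bound.* We always have $R_T\le2T$. Take $a=d$, so that $H=L+4$. If $T\ge64H$, then Theorem 2 gives $R_T\le\sqrt{10dHT}$. Otherwise, $2T\le16\sqrt{HT}$. Since $H=\Theta(\ln(2K/d))$, the upper bound follows.

*Part (ii), lower bound.* Choose an absolute constant $L_0\ge100\cdot14^3$ such that $\ln(\lfloor e^{n/96}\rfloor/n)\ge n/100$ for all $n\ge L_0$.

Suppose first that $L<L_0$. Use the $d$ standard basis vectors as arms, with repetitions. The Bernoulli instances of Auer et al. [2, Theorem 5.1 and its proof] force regret at least $\frac1{20}\min\{T,\sqrt{dT}\}$ against the arm with the largest mean. They apply in both models. This suffices because $\ln(2K/d)$ is bounded.

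Suppose now that $L\ge L_0$. Since $K\le e^d$, we have $d\ge L\ge L_0$. Let $K'=\min\{K,\lfloor e^{d/96}\rfloor\}$ and $L'=\ln(K'/d)$. Then
$$L'\ge\min\{L,d/100\}\ge\frac L{100}\ge14^3,\qquad\sqrt{6\ln K'/d}\le\frac14 .$$
Theorem 3 with $K'$ arms and $\omega=1/14$ gives
$$R^*(K,d,T)\ge R^*(K',d,T)\ge\frac14\min\Big\{\frac T{14},\ \sqrt{\frac{3\,dTL}{700}}\Big\}.$$
This has the required order. ∎
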